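# How Simply Can Proportionally Fair Allocations Be Learned? Finite-Memory Rates, Exact for Two Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Rudin showed that simple bandit algorithms can learn a proportionally fair allocation of $T$ units of a resource. We ask how far the accuracy and the simplicity of such algorithms can be improved together. Simplicity is measured by the number $S$ of states of a randomized, time-invariant automaton, which may be tuned to $T$. We assume that the number $K$ of arms is fixed, rewards lie in $(0,1]$, and mean rewards are bounded below by a constant.

For two arms and each fixed $S\ge2$, we prove that the minimax expected utility gap is of order
$$T^{-1+1/(2^{\lfloor S/2\rfloor+1}-1)}.$$
Two, four and six states thus give $T^{-2/3}$, $T^{-6/7}$ and $T^{-14/15}$. For every fixed $K$, $\Theta(\log\log T)$ states are necessary and sufficient for the optimal rate $1/T$. If the rewards themselves are bounded below by a constant, exactly $K$ states are needed.

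## 1 Introduction

Many systems hand out a resource one unit at a time and learn its value to a recipient only by giving that recipient a unit. Wang and Rudin model this as a bandit problem. There are $K$ individuals with unknown mean utilities $\mu_i$. The goal is to maximize $\sum_i\mu_i\log n_i$, where $n_i$ is the amount given to individual $i$. For rewards in $[c,1]$, their Fairly-Greedy algorithm has utility gap $\widetilde O(T^{-1/2})$. For rewards in $(0,1]$, their Proportional Catch-Up algorithm learns the fair ratios to within $O(T^{-1/4})$.

Both algorithms store a count and an empirical mean for every arm. In this paper, we study how much of this memory is needed. Write
$$\beta(k)=1-\frac1{2^{k+1}-1}.$$
Fix $K\ge 2$ and $c\in(0,1)$, and let rewards lie in $(0,1]$ with means at least $c$. For randomized automata without a clock, we prove the following.

1) **A construction.** With $K+(2K-2)(k-1)$ states, the expected gap can be made $O(T^{-\beta(k)})$. Already $K$ states give $T^{-2/3}$.

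2) **A lower bound.** Every $S$-state automaton has worst-case expected gap at least $e^{-O(S^3)}T^{-\beta(\lceil (S-1)/K\rceil)}$. For two arms, this matches the construction for every fixed $S\ge2$.

3) **The memory needed for the optimal rate.** The rate $1/T$ requires $(K-o(1))\log_2\log T$ states, and $(2K-2+o(1))\log_2\log T$ states suffice. If rewards lie in $[c,1]$, then $K$ states are necessary and sufficient.

The two reward assumptions of Wang and Rudin therefore lead to different memory requirements.

The difficulty is that every probe of an arm is also an allocation to it. Frequent probes bias the shares. Rare probes create long waits whose lengths a small memory cannot record, which adds variance. Our construction compensates for each layer of probes with a new layer whose probe probability is roughly squared. The lower bound shows that no automaton can improve on this squaring.

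### Related Works

Proportional fairness is due to Kelly et al. (1998). Its bandit versions were studied by Talebi and Proutiere (2018), Wang et al. (2021), and Wang and Rudin. Fast rates are known when memory is unrestricted. Berthet and Perchet (2017) obtain $O(\log^2T/T)$ for smooth, strongly convex losses of the pull proportions with an interior optimum, and they discuss weighted logarithmic utility. Efficient response-adaptive designs track target shares with fluctuations of order $T^{-1/2}$ (Hu et al., 2009; Yagouti et al., 2026; Zhang, 2026). All of these methods keep running statistics.

Another line of work concerns finite memory. Robbins (1956), Cover and Hellman (1970), and Liu and Halpern (2020) study finite-memory bandit rules that seek the best arm. We are not aware of earlier bounds on the number of states needed for proportional shares.

The closest work in technique is by Leighton and Rivest (1986). They use the Markov chain tree theorem to show that an $S$-state estimator of a probability has mean squared error $\Omega(1/S)$. We borrow their representation of stationary laws by polynomials with nonnegative coefficients. Their bound does not apply to allocations, since pull counts accumulate outside the memory.

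The first level of our construction is a form of the Bernoulli race (Dughmi et al., 2017). Its unbiased random updates are in the spirit of Morris (1978). Doubly exponential scales also appear, for a different reason, in batched bandits (Perchet et al., 2016).

## 2 Background and Setting

Fix $K\ge2$ and $c\in(0,1)$. An instance is *admissible* if each arm $i$ has i.i.d. rewards in $(0,1]$ with mean $\mu_i\ge c$. Put $M=\sum_i\mu_i$ and $p=\mu/M$. Let $n_t=(n_{t,1},\dots,n_{t,K})$ count the pulls in the first $t$ rounds. The letter $C$ denotes positive constants that depend only on $K$ and $c$, and $\|\cdot\|$ is the Euclidean norm.

The algorithms of Wang and Rudin begin by giving each individual one unit. We also credit this unit, which keeps the logarithms finite.

**Definition 1.** *Let $\widehat p_i=(n_{T,i}+1)/(T+K)$. The utility gap is*
$$\mathrm{Gap}_T=\max_{x>0,\ \sum_i x_i=T+K}\sum_i\mu_i\log x_i-\sum_i\mu_i\log(n_{T,i}+1)=M\,\mathrm{KL}(p\,\|\,\widehat p).$$

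The following comparison with squared error is standard.

**Proposition 1.** *On every admissible instance, $\mathrm{Gap}_T\ge\|\widehat p-p\|^2/C$. Moreover,*
$$\mathbb E\|n_T-Tp\|^2\le C(1+T^2\,\mathbb E\,\mathrm{Gap}_T),\tag{1}$$
$$\mathbb E\,\mathrm{Gap}_T\le \frac{C(1+\mathbb E\|n_T-Tp\|^2)}{T^2}+K\log(T+K)\,\mathbb P\Big(\|n_T-Tp\|>\frac{cT}{2K}\Big).\tag{2}$$

*Proof.* The first claim is Pinsker's inequality. It gives (1), because $n_T-Tp=(T+K)(\widehat p-p)+Kp-\mathbf 1$.

For (2), note that $p_i\ge c/K$. Outside the displayed event we therefore have $\widehat p_i\ge1/C$, and we use $\mathrm{KL}(p\|\widehat p)\le\sum_i(p_i-\widehat p_i)^2/\widehat p_i$. On that event we use $\mathrm{Gap}_T\le K\log(T+K)$. □

### Finite-Memory Problem Setting

**Definition 2.** *An $S$-state automaton consists of an initial distribution on $S$ states, a distribution $a(x)$ over arms for each state $x$, and a transition kernel $Q$. In state $x$ it pulls an arm $j\sim a(x)$, observes a reward $y$, and moves to a state drawn from $Q(\cdot\mid x,j,y)$. These ingredients may depend on $K,c,T$, but not on the current round.*

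Let $\mathcal E_S(T)$ be the infimum, over $S$-state automata, of the supremum of $\mathbb E\,\mathrm{Gap}_T$ over admissible instances. Two elementary bounds serve as baselines.

**Proposition 2.** *Even with rewards restricted to $[c,1]$, every algorithm has worst-case expected gap at least $1/(CT)$. An automaton with fewer than $K$ states has worst-case expected gap at least $1/C$.*

*Proof.* Let arm 1 have rewards in $\{c,1\}$, and let every other arm always pay 1. Consider the two instances in which arm 1 pays 1 with probability $1/2$ and $1/2+1/(4\sqrt T)$. The laws of the histories are within total variation $1/2$, while the values of $p_1$ differ by at least $1/(C\sqrt T)$. Le Cam's two-point argument and Proposition 1 give the first claim.

If $S<K$, then $\mathbb E\widehat p$ lies in a fixed affine set of dimension at most $K-2$, because $\mathbb En_T/T$ is a mixture of the vectors $a(x)$. The possible values of $p$ contain a $(K-1)$-dimensional ball of radius $1/C$. Jensen's inequality gives the second claim. □

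## 3 Algorithms

A natural $K$-state rule keeps a favorite arm and usually pulls it. Occasionally it probes a random arm, and it adopts that arm with probability proportional to the observed reward. The favorite then has stationary law $p$, but the probes distort the allocation. Algorithm 1 corrects this distortion by adding levels.

Let $e_j$ be the $j$-th unit vector. Put $u_m=(e_1+\dots+e_m)/m$ and $u=u_K$. A state is a pair $(\ell,v)$, where $1\le\ell\le k$ is its *level*. At level 1, $v\in\{e_1,\dots,e_K\}$. At higher levels, $v$ may also be one of $u_2,\dots,u_{K-1}$. There are $K+(2K-2)(k-1)$ states in total.

**Algorithm 1 (Ladder).**

*Input:* scales $R_1,\dots,R_k$ with $R_1\ge K(K+1)$ and $R_{\ell+1}\ge2R_\ell$. Put $\eta_\ell=K(K+1)/R_\ell$. Start at $(1,e_1)$.

In state $(\ell,v)$:

1. Pull $j\sim a=(1-\eta_\ell)v+\eta_\ell u$ and observe $y$.
2. Make at most one of the following moves. A move of *rate* $r$ is made with probability $yr/a_j$.
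   - **Shift.** If $\ell\ge2$, $v=u_m$ and $j=m+1$, move to $(\ell,u_{m+1})$ at rate $(m+1)/R_\ell$. Here $(\ell,u_K)$ stands for a uniformly random state of level 1. In all other cases, move to $(\ell,e_j)$ at rate $1/R_\ell$.
   - **Climb.** If $\ell<k$, move to $(\ell+1,v)$ at rate $\eta_\ell/(R_{\ell+1}-R_\ell)$.

The two rates sum to at most $(K+1)/R_\ell\le a_j$, so the probabilities are valid. Given the current state, a move of rate $r$ triggered by arm $j$ occurs with probability $\mu_jr$.

When rewards are at least $c$, the distortion can be subtracted from the rewards directly. This gives a second algorithm, whose states are $1,\dots,K$.

**Algorithm 2 (Shifted Race, for rewards in $[c,1]$).**

In state $x$:

1. Pull $j\sim a=(1-c)e_x+cu$ and observe $y$.
2. Move to each state $x'$ with probability
$$\frac{c}{Ka_j}\Big(\frac cK(1-y)+(y-c)\,\mathbb I_{[x'=j]}\Big),$$
and otherwise stay.

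These probabilities are nonnegative and sum to $c(1-c)y/(Ka_j)\le1$.

## 4 Analysis

We analyze the two algorithms through potential functions, and then turn to arbitrary automata. Throughout, $X_t$ is the state after $t$ rounds.

### 4.1 Analysis for Ladder

Define
$$\phi(\ell,v)=R_\ell(v-u),\qquad \Phi_t=n_t-tp+\phi(X_t)/M.$$
We first show that only the top level contributes bias.

**Proposition 3.** *Given $X_t=(\ell,v)$, the increment $\Phi_{t+1}-\Phi_t$ has mean $-\eta_k(v-u)\,\mathbb I_{[\ell=k]}$. Its norm is at most $CR_k$. Its second moment is at most $C(R_\ell+R_{\ell+1}/R_\ell)$, with the last term absent if $\ell=k$.*

*Proof.* We have $u_{m+1}-u_m=(e_{m+1}-u_m)/(m+1)$, and $\phi$ averages to zero on level 1. Hence the shift triggered by arm $j$ always contributes $\mu_j(e_j-v)$ to the drift of $\phi$. For $\ell<k$, climbing contributes $M\eta_\ell(v-u)$.

For $\ell<k$ the drift of $\phi/M$ is therefore $p-a$. This cancels the drift $a-p$ of $n_t-tp$. At level $k$ the climbing term is missing, which gives the stated mean.

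A shift has probability at most $K^2/R_\ell$ and changes $\phi$ by at most $2R_\ell$. A climb has probability at most $K\eta_\ell/(R_{\ell+1}-R_\ell)$ and changes $\phi$ by at most $R_{\ell+1}-R_\ell$. The other two claims follow. □

Next we show that high levels are rarely occupied. Let $m_\ell$ be the supremum of $\mathbb P(X_t\text{ is at level }\ell)$ over all $t$ and all starting states of level 1.

**Lemma 1.** *There is a constant $C_0=C_0(K,c)$, independent of the scales, such that the expected time to leave level $\ell\ge2$ from any of its states is at most $C_0R_\ell$. Moreover, $m_{\ell+1}\le C_0m_\ell/R_\ell$ for $1\le\ell<k$.*

*Proof.* At a level $\ell\ge2$, call the shifts $e_j\to e_1=u_1$ for $j\ne1$, and $u_m\to u_{m+1}$, *forward moves*. Every state has one. In each round the forward move has probability at least $c/R_\ell$, and all moves together have probability at most $K(K+1)/R_\ell$.

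So each move takes expected time at most $R_\ell/c$ and is forward with probability at least $c/(K(K+1))$. The level is left after at most $K$ consecutive forward moves. This proves the first claim.

In any round, the probability of entering level $\ell+1$ is at most $2Km_\ell\eta_\ell/R_{\ell+1}$. Summing over the last entrance time and the at most $2K$ entrance states gives
$$m_{\ell+1}\le\frac{2Km_\ell\eta_\ell}{R_{\ell+1}}\cdot2K\cdot CR_{\ell+1}\le\frac{C_0m_\ell}{R_\ell}.\qquad\square$$

**Theorem 1.** *For all $k,T\ge1$ and $S\ge K+(2K-2)(k-1)$,*
$$\mathcal E_S(T)\le CT^{-\beta(k)},$$
*where $C$ depends only on $K$ and $c$.*

*Proof.* Since $\mathrm{Gap}_T\le K\log(T+K)$, we may assume that $T$ exceeds a large constant. Put $B=T^{1/(2^{k+1}-1)}$, so that the claimed bound is $CB/T$. If $B<2$, decrease $k$ to the largest value for which $B\ge2$. The new $B$ is below 8, so it suffices to treat the case $B\ge2$.

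Run Ladder with
$$R_\ell=\alpha B^{2^{\ell-1}},\qquad \alpha=\max\{2C_0,K(K+1)\}.$$
Then $R_{\ell+1}/R_\ell\le R_\ell$ and $T^{1/4}\le R_k/\alpha\le T^{1/3}$. Lemma 1 gives $m_\ell\le2^{1-\ell}B^{1-2^{\ell-1}}$, and hence
$$\sum_\ell m_\ell R_\ell\le2\alpha B,\qquad \eta_km_k\le B^{1-2^k}.\tag{3}$$

Let $N$ be the number of rounds spent at level $k$. By Proposition 3,
$$\|n_T-Tp\|\le\|Y_T\|+\eta_kN+CR_k,\tag{4}$$
where $Y$ is a martingale starting at zero with increments at most $CR_k$. By (3), $\mathbb E\|Y_T\|^2\le CTB$.

From any starting state, the expected value of $N$ is at most $C_0R_k+Tm_k$. Indeed, for $k\ge2$ there is at most one stay at level $k$ before level 1 is reached, and for $k=1$ the bound is trivial. The Markov property gives $\mathbb EN^2\le2Tm_k(C_0R_k+Tm_k)$. By (3),
$$\eta_k^2\,\mathbb EN^2\le CT+2T^2B^{2-2^{k+1}}\le CTB.$$
Thus $\mathbb E\|n_T-Tp\|^2\le CTB$.

Finally, the last two terms of (4) are always at most $CT^{3/4}$. By the Azuma–Hoeffding inequality, the probability in (2) is at most $2K\exp(-T^{1/3}/C)$. The theorem follows from (2). □

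### 4.2 Analysis for Shifted Race

**Proposition 4.** *If all rewards lie in $[c,1]$, Algorithm 2 satisfies $\mathbb E\,\mathrm{Gap}_T\le C/T$.*

*Proof.* Put $\kappa=c(1-c)M/K$ and $\pi=(p-cu)/(1-c)$. From any state, the move to $x'$ has probability
$$\frac cK\Big(\mu_{x'}-\frac{cM}K\Big)=\kappa\pi_{x'}.$$
So $e_{X_t}$ has drift $\kappa(\pi-e_{X_t})$, while $n_t-tp$ has drift $(1-c)(e_{X_t}-\pi)$. Therefore $n_t-tp+(1-c)e_{X_t}/\kappa$ is a martingale with increments at most $C$. Apply (2) and the Azuma–Hoeffding inequality. □

### 4.3 A Lower Bound for All Automata

In this subsection, $A\lesssim B$ means $A\le e^{CS^3}B$. We make no assumption of irreducibility or mixing. The proof has three parts. We replace the fixed horizon by a geometric one, express the resulting shares through polynomials, and then bound the growth of their coefficients.

An *additive process* is a pair $(X_t,W_t)$ with $W_0=0$, where $X_t$ takes at most $S$ values and the law of $(X_{t+1},W_{t+1}-W_t)$ given the past depends only on $X_t$. Our first lemma adapts the martingale argument of Aldous and Shepp (1987).

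**Lemma 2.** *Suppose an additive process has increments in $[-b,b]$ and is almost surely absorbed, at one of finitely many exits outside its $S$ states. Its final value $W$ satisfies*
$$|\mathbb EW|\le\sqrt{S\operatorname{Var}W}+Sb.$$
*The same holds conditionally on the exit.*

*Proof.* Fix the initial state $x_0$. Let $h(x)=\mathbb E_xW$, with $h=0$ at the exits. The variables
$$d_t=W_t-W_{t-1}+h(X_t)-h(X_{t-1})$$
are martingale differences, and $\operatorname{Var}W=\mathbb E\sum_td_t^2$.

Erasing the loops of any trajectory leaves at most $S$ transitions. The sum of their $d_t$ is within $Sb$ of $-h(x_0)$. By Cauchy–Schwarz, $\sum_td_t^2\ge(|h(x_0)|-Sb)_+^2/S$, which proves the bound. A random initial state is handled by averaging and Jensen's inequality. Conditioning on the exit gives another process of the same kind, by Doob's transform. □

The next lemma is an elementary relative of Turán's inequality for power sums.

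**Lemma 3.** *For an additive process with bounded increments, a real number $y$ and a set $F$ of states, let $g(t)=\mathbb E[(W_t+y)^2\,\mathbb I_{[X_t\in F]}]$. Suppose $T\ge3S$ and $g(t)\le D$ for all $t\le T$. Then $g(t)\lesssim D$ for all $t\le2T$. Also, $\mathbb Eg(H')\lesssim D$ when $H'$ is geometric on $\{0,1,\dots\}$ with mean $2T$.*

*Proof.* Put $n=3S$. Consider the $n$ numbers $\mathbb E[(W_t+y)^r\,\mathbb I_{[X_t=x]}]$ with $r\in\{0,1,2\}$. They evolve by a block-triangular matrix whose diagonal blocks are the transition matrix of $X$. All its eigenvalues lie in the closed unit disc.

For $t\ge n$, apply the Cayley–Hamilton theorem to the $h$-th power of this matrix, where $h=\lfloor t/n\rfloor\ge t/(2n)$. This gives
$$g(t)\le2^n\max_{1\le j\le n}g(t-jh).$$
Iterating, $g(t)\le2^n(t/T)^{2n^2}D$ for all $t\ge T$. Both claims follow, since $\mathbb E(H'/T)^r\le3^rr!$. □

We can now pass from a guarantee at the single time $T$ to a guarantee at a geometric time. Let $H$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $T$.

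**Lemma 4.** *Let an additive process have increments in $[-1,1]$. Suppose $\mathbb EW_T^2\le\Delta^2$, where $\Delta^2\ge T\ge3S$. There is a state $s$, depending only on $T$ and the law of $(X_t)$, such that $\mathbb E_sW_H^2\lesssim\Delta^2$.*

*Proof.* Make the process lazy, so that each step does nothing with probability $1/2$. The number of real steps among $2T$ lazy steps has mean $T$ and variance $T/2$. The lazy process therefore has $\mathbb EW_{2T}^2\le3\Delta^2$. The number of real steps among $H'$ lazy steps has the law of $H$. So it suffices to prove $\mathbb E_sW_{H'}^2\lesssim\Delta^2$ for the lazy process, which we use for the rest of this proof.

*Step 1: a state that is likely at all late times.* Choose $s$ with $\sum_{t<T}\mathbb P(X_t=s)\ge T/S$, and let $r(t)=\mathbb P_s(X_t=s)$. The expected number of visits to $s$ in any $U$ consecutive times is at most $\sum_{t<U}r(t)$. Covering $[0,T)$ by $\lceil T/U\rceil$ such windows gives
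$$\sum_{t<U}r(t)\ge\frac U{2S}\qquad(1\le U\le T).$$

Let $\mathcal A$ consist of the positive integers $t$ with $r(t)\ge2^{-8S}$ or $t>T$. By laziness, $\mathcal A$ contains $1,\dots,8S$. For $8S<U\le T$,
$$|\mathcal A\cap[1,U]|\ge\frac U{2S}-1-2^{-8S}U\ge\frac U{4S}.$$
Hence $|\mathcal A\cap[1,U]|\ge U/(4S)$ for every $U\ge1$. By the theorem of Mann (1942), this implies that every positive integer is a sum of at most $4S$ elements of $\mathcal A$.

Since $r(t+t')\ge r(t)r(t')$, we get $r(t)\ge2^{-32S^2}$ for $t\le T$, and so $r(t)\gtrsim1$ for $t\le2T$. Some $t_0<T$ has $\mathbb P(X_{t_0}=s)\ge1/S$. Therefore
$$\mathbb P(X_t=s)\gtrsim1\qquad(T\le t\le2T).\tag{5}$$

*Step 2: from $s$, the process is nearly linear.* Conditioning on $X_{2T-t}=s$ and using (5) gives $\operatorname{Var}_sW_t\lesssim\Delta^2$ for $t\le T$.

Let $m(t)=\mathbb E_sW_t$ and suppose $t+t'\le T$. Under $\mathbb P_s$, the event $X_t=s$ has probability $\gtrsim1$. By Cauchy–Schwarz, conditioning on it changes the means of $W_t$ and $W_{t+t'}$ by $\lesssim\Delta$. The two conditional means differ by exactly $m(t')$. So for some $\delta\lesssim\Delta$,
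$$|m(t+t')-m(t)-m(t')|\le\delta.$$

We use the doubling argument of Hyers (1941). Put $d=m(T)/T$, $e(t)=m(t)-dt$ and $E=\max_{t\le T}|e(t)|$. For $t\le T/2$ we have $2|e(t)|\le E+\delta$. For $t>T/2$ we have $|e(t)|\le|e(T-t)|+\delta$. Hence $E\le3\delta$.

The process $W'_t=W_t-dt$ thus satisfies $\mathbb E_s(W'_t)^2\lesssim\Delta^2$ for $t\le T$. By Lemma 3,
$$\mathbb E_s(W'_t)^2\lesssim\Delta^2\quad(t\le2T),\qquad\mathbb E_s(W'_{H'})^2\lesssim\Delta^2.\tag{6}$$

*Step 3: the slope is small.* Return to the original initial distribution. We have $W'_t+2dT=W_{2T}-(W'_{2T}-W'_t)$. By (6) and the Markov property,
$$\mathbb E\big[(W'_t+2dT)^2\,\mathbb I_{[X_t=s]}\big]\lesssim\Delta^2\qquad(t\le T).$$
Lemma 3 extends this bound to time $H'$, and (5) gives $\mathbb P(X_{H'}=s)\gtrsim1$. Conditionally on $X_{H'}=s$, the variable $W'_{H'}$ therefore has variance $\lesssim\Delta^2$, and its mean differs from $-2dT$ by $\lesssim\Delta$.

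Regard stopping at $H'$ as absorption, with the last state as the exit. By Lemma 2, the same conditional mean has absolute value $\lesssim\Delta$. Hence $|d|T\lesssim\Delta$. Together with (6), this proves the lemma. □

We now describe the hard instances. Fix an $S$-state automaton and $T\ge3S$, and let $g^*$ be its worst-case expected gap. For $\theta\in(0,1)^K$, let arm $j$ pay $1$ with probability $\theta_j$ and $1/T$ otherwise. Put
$$I=\Big[\frac{1+2c}3,\frac{2+c}3\Big],\qquad\bar p_j=\frac{\theta_j}{\sum_i\theta_i}.$$
For $\theta\in I^K$ the instance is admissible and $|p_j-\bar p_j|\le C/T$. By (1), there is a number $L$ with $1\le L\le C(1+Tg^*)$ such that
$$\mathbb E(n_{T,j}-T\bar p_j)^2\le LT\qquad\text{for all }j\text{ and all }\theta\in I^K.\tag{7}$$
Put $\varepsilon=\sqrt{L/T}$ and $\lambda=1/(T+1)$.

For a state $s$, define the *process restarted at $s$* as follows. At each step it jumps to $s$ with probability $\lambda$, and otherwise it performs one round of the automaton. It has the unique stationary law
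$$\pi(x)=\lambda\sum_{t\ge0}(1-\lambda)^t\,\mathbb P_s(X_t=x).$$
Let $q_j=\sum_x\pi(x)a_j(x)$. Let $\tau_j(x)$ be the expected number of steps from $x$ up to and including the first restart or pull of arm $j$. **The waiting time $\tau_j(x)$ does not depend on $\theta_j$**, because no reward of arm $j$ is seen before the wait ends.

**Lemma 5.** *For each $\theta\in I^K$ there is a state $s(\theta)$ such that the process restarted there satisfies, for every $j$,*
$$|q_j-\bar p_j|\lesssim\varepsilon,\qquad\sum_x\pi(x)\tau_j(x)\lesssim L.$$

*Proof.* Apply Lemma 4 to $W_t=n_{t,j}-t\bar p_j$, using (7). The resulting state $s$ is the same for every $j$, and $\mathbb E_sW_H^2\lesssim LT$. Since $\mathbb E_sW_H=T(q_j-\bar p_j)$, the first claim follows.

Start at $s$, and cut the $H+1$ steps up to the first restart after every pull of $j$. Let $D_1,D_2,\dots$ be the lengths of the $n_{H,j}+1$ pieces. The expected number of steps taken from $x$ is $\pi(x)/\lambda$. Hence
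$$\frac1\lambda\sum_x\pi(x)\tau_j(x)=\mathbb E\sum_m\frac{D_m(D_m+1)}2\le\mathbb E\sum_mD_m^2.\tag{8}$$

Let $\mathcal G$ record the number of pieces and their initial states. Given $\mathcal G$, the lengths are independent and $n_{H,j}$ is fixed. Since $W_H=n_{H,j}-\bar p_j(\sum_mD_m-1)$,
$$\bar p_j^{\,2}\,\mathbb E\sum_m\operatorname{Var}(D_m\mid\mathcal G)\le\mathbb E_sW_H^2\lesssim LT.$$
Each piece is an absorbed process conditioned on its exit, which is either the next initial state or a restart. Lemma 2 gives
$$\mathbb E[D_m^2\mid\mathcal G]\le(2S+1)\operatorname{Var}(D_m\mid\mathcal G)+2S^2.$$
The expected number of pieces is at most $T+1$. So the right side of (8) is $\lesssim LT$. □

Next we translate these two bounds into statements about polynomials. We use the Markov chain tree theorem (see Leighton and Rivest, 1986). It states that a finite chain with a unique closed class has stationary law proportional to $(w_x)$. Here $w_x$ is the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the edges.

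**Lemma 6.** *Let $k=\lceil(S-1)/K\rceil$. There are a number $\Gamma$ with $1\le\Gamma\lesssim1$ and polynomials $A$ and $Z(z)=\sum_{r=0}^{S-1}Z_rz^r\not\equiv0$, both with nonnegative coefficients, with the following properties. Write $Z_{-1}=\varepsilon$ and $\rho(z)=\lambda+A(z)/Z(z)$.*

*(i) $Z_r\le\Gamma$ for $r\ge0$, and $\max_{-1\le r\le k-1}Z_r\ge1/\Gamma$.*

*(ii) $A(z)\le\Gamma\,(zZ(z)+\varepsilon)$ for $0<z\le1$.*

*(iii) $\sum_{r=0}^{S-1}\min\{Z_r,\Gamma L\rho(z)\}\,z^r\ge Z(z)/2$ for $0<z\le1$.*

*Proof. Choosing an arm.* Fix a restart state $s$. Every transition probability is a linear form with nonnegative coefficients in the $2K$ quantities $\theta_j$ and $1-\theta_j$, after writing $\lambda=\lambda\theta_1+\lambda(1-\theta_1)$. Treat these quantities as formal variables. Each $w_x$ is then homogeneous of degree $S-1$ with nonnegative coefficients. Put
$$A^{(j)}=\sum_xa_j(x)w_x,\qquad Z=\sum_xw_x=\sum_jA^{(j)},$$
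so that $q_j=A^{(j)}/Z$.

Rescale all $w_x$ so that the largest coefficient among the $A^{(j)}$ is 1. Suppose it occurs in $A^{(j_0)}$, at a monomial of degree $d_j$ in the variable $\theta_j$. The integers $d_j-\mathbb I_{[j=j_0]}$ sum to at most $S-2$. So some arm $i=i(s)$ satisfies
$$d_i-\mathbb I_{[i=j_0]}\le\lfloor(S-2)/K\rfloor=k-1.\tag{9}$$

*Choosing a line.* Place $S(S+1)$ equally spaced points in $I$, including its endpoints, and form the product grid in $I^K$. Some state $s$ equals $s(\theta)$ on at least a $1/S$ fraction of the grid. Some grid line in direction $i=i(s)$ then contains $S+1$ such points, which we call *good*. Fix this state and this line.

Substitute $\theta_i=z/(1+z)$ and multiply by $(1+z)^{S-1}$. Then $w_x$, $Z$ and $A=A^{(i)}$ become polynomials in $z$ of degree at most $S-1$. Their coefficients are nonnegative and $\lesssim1$. Write $A_r$ for the coefficients of $A$. The chosen monomial gives $Z_{d_i}\gtrsim1$, and also $A_{d_i}\gtrsim1$ if $i=j_0$. The good values of $z$ lie in $[1/C,C]$ and are at least $1/(CS^2)$ apart.

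*Proof of (i) and (ii).* Put $M'=\sum_{j\ne i}\theta_j$, so that $\bar p_i=z/(M'+(1+M')z)$. The polynomial
$$\big(M'+(1+M')z\big)A(z)-zZ(z)$$
has degree at most $S$. By Lemma 5, its absolute value is $\lesssim\varepsilon$ at the $S+1$ good points. By Lagrange interpolation, all its coefficients have absolute value $\lesssim\varepsilon$. Since the coefficients of $A$ are nonnegative,
$$A_0\lesssim\varepsilon,\qquad A_r\lesssim Z_{r-1}+\varepsilon\quad(r\ge1).$$
This proves (ii). If $i\ne j_0$, then (i) follows from (9) and $Z_{d_i}\gtrsim1$. If $i=j_0$, it follows from (9) and $Z_{d_i-1}+Z_{-1}\gtrsim A_{d_i}\gtrsim1$.

*Proof of (iii).* Fix $z\in(0,1]$ and write $\rho=\rho(z)$. The corresponding instance need not be admissible, and we use no performance guarantee for it.

In stationarity, each step is a restart or a pull of $i$ with probability at most $\rho$. Put $n=\lfloor1/(4\rho)\rfloor$. The probability of such an event within $n$ steps is at most $1/4$. By Markov's inequality, the states from which this probability is at most $1/2$ carry at least half of the stationary mass. These states have $\tau_i(x)\ge(n+1)/2\ge1/(8\rho)$. Therefore, with
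$$F=\{x:\tau_i(x)\ge1/(8\rho)\},\qquad w_F=\sum_{x\in F}w_x,$$
we have $w_F(z)\ge Z(z)/2$.

Now evaluate the same polynomial $w_F$ at a good point $z_0$. The function $\tau_i$ is the same there, since it does not depend on $\theta_i$. Lemma 5 and Markov's inequality give $w_F(z_0)/Z(z_0)\lesssim L\rho$. Hence every coefficient of $w_F$ is $\lesssim L\rho$. Its $r$-th coefficient is also at most $Z_r$. This proves (iii). □

These three properties force the squaring seen in Ladder.

**Theorem 2.** *For all $S,T\ge1$,*
$$\mathcal E_S(T)\ge e^{-CS^3}\,T^{-\beta(k)},\qquad k=\Big\lceil\frac{S-1}K\Big\rceil,$$
*where $C$ depends only on $K$ and $c$.*

*Proof.* If $T<3S$, the claim follows from Proposition 2. Otherwise, use the notation above. Proposition 2 gives $L\le CTg^*$, so it suffices to prove
$$L\gtrsim T^{1/(2^{k+1}-1)}.\tag{10}$$
We may assume $L\le T$, that is, $\varepsilon\le1$.

Put
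$$\Lambda=256S^2\Gamma^2L,\qquad b_r=\Lambda(\varepsilon/\Lambda)^{2^{-(r+1)}}\quad(r\ge-1).$$
This sequence is increasing, with $b_{-1}=\varepsilon$ and $b_{r-1}=b_r^2/\Lambda$. We claim that $Z_r\le b_r$ for all $r$.

Suppose not, and let $r$ maximize $Z_r/b_r$. Then $r\ge0$ and $b_r<Z_r\le\Gamma$. Take $z=5b_r/\Lambda\le1$. For $0\le m\le r$,
$$b_{m-1}z^{m-1}=\frac{b_m}{\Lambda z}\,b_mz^m\le\frac15\,b_mz^m.$$
By the choice of $r$, it follows that
$$\sum_{m=-1}^{r-1}Z_mz^m\le\frac14Z_rz^r.\tag{11}$$

In particular $\varepsilon\le zZ(z)$, so (ii) gives $A(z)/Z(z)\le2\Gamma z$. Also,
$$\lambda L\le\varepsilon^2\le\sqrt\varepsilon=b_0/\sqrt\Lambda\le b_r/\sqrt\Lambda.$$
Consequently,
$$\Gamma L\rho(z)\le\Big(\frac{10\Gamma^2L}\Lambda+\frac\Gamma{\sqrt\Lambda}\Big)b_r\le\frac{Z_r}{8S}.\tag{12}$$

In (iii), bound the terms of degree below $r$ by (11), and the at most $S$ remaining terms by (12). The left side of (iii) is then at most $\frac38Z_rz^r<Z(z)/2$. This contradiction proves the claim.

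By (i), we now have $1\le\Gamma b_{k-1}$. Raising this to the power $N=2^{k+1}$ gives
$$1\le\Gamma^N\Lambda^{N-2}\varepsilon^2=\Gamma^N\Lambda^{N-2}\frac LT\le\frac{(\Gamma^2\Lambda)^{N-1}}T.$$
Since $\Gamma^2\Lambda\lesssim L$, this is (10). □

**Corollary 1.** *Fix $K\ge2$ and $c\in(0,1)$.*

*(a) If $K=2$, then $\mathcal E_S(T)=\Theta(T^{-\beta(\lfloor S/2\rfloor)})$ for each fixed $S\ge2$.*

*(b) For $S\in\{K,K+1\}$, $\mathcal E_S(T)=\Theta(T^{-2/3})$.*

*(c) For every sufficiently large constant $C_1$, the least $S$ with $\mathcal E_S(T)\le C_1/T$ satisfies*
$$K\log_2\log T-O(\log\log\log T)\le S\le(2K-2)\log_2\log T+O(1).$$

*(d) If rewards are restricted to $[c,1]$, then $K$ states are necessary and sufficient for worst-case expected gap $O(1/T)$.*

*Proof.* Parts (a) and (b) combine Theorems 1 and 2. Part (d) combines Propositions 2 and 4.

For the upper bound in (c), take $k=\lceil\log_2\log T\rceil$ in Theorem 1. For the lower bound, Theorem 2 gives
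$$\log T\le2^{k+1}(CS^3+\log C_1),\qquad k\le S/K+1.$$
Take logarithms and use $S=O(\log\log T)$. □

## 5 Discussion: Where the Memory Cost Comes From

The lower bound depends on the target being proportional to $\mu_i$. Consider the $K$-state rule that cycles through the arms and leaves the current arm with probability equal to its reward. Its long-run shares are exactly proportional to $1/\mu_i$. A proportionally fair share instead vanishes as $\mu_i\to0$. Lemma 6 shows that an automaton cannot ignore this limit, even when it is evaluated only on means above $c$. A floor on the rewards makes the limit unreachable, and Algorithm 2 exploits this.

Our results have three limitations. First, for $K\ge3$ we do not determine the exponent for every $S$, and the leading constants in Corollary 1(c) differ by the factor $2-2/K$. Second, the multiplicative constants are not optimized in $K$ or $c$. Third, as in the classical finite-memory model, randomization is free and no clock is available. We make no claim about deterministic automata or automata with a clock.

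## 6 Conclusion

We studied the memory needed to learn proportionally fair allocations with a fixed number of arms, rewards in $(0,1]$ and means bounded below. For two arms, we determined the minimax rate for every fixed number of states, and showed that the rate $1/T$ takes $(2+o(1))\log_2\log T$ states. For any fixed number of arms, the number of states needed for this rate is of order $\log\log T$.

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473.

Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *Advances in Neural Information Processing Systems*.

Cover, T. M. and Hellman, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16(2):185–195.

Dughmi, S., Hartline, J. D., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. In *ACM Symposium on Theory of Computing*.

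Hu, F., Zhang, L.-X., and He, X. (2009). Efficient randomized-adaptive designs. *Annals of Statistics*, 37(5A):2543–2560.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27(4):222–224.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252.

Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6):733–742.

Liu, X. and Halpern, J. Y. (2020). Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits. arXiv:2006.16950.

Mann, H. B. (1942). A proof of the fundamental theorem on the density of sums of sets of positive integers. *Annals of Mathematics*, 43(3):523–527.

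Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*, 21(10):840–842.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44(2):660–681.

Robbins, H. (1956). A sequential decision problem with a finite memory. *Proceedings of the National Academy of Sciences*, 42(12):920–923.

Talebi, M. S. and Proutiere, A. (2018). Learning proportionally fair allocations with low regret. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2(2).

Wang, L., Bai, Y., Sun, W., and Joachims, T. (2021). Fairness of exposure in stochastic bandits. In *International Conference on Machine Learning*.

Wang, T. and Rudin, C. Bandit learning for proportionally fair allocations, simply solved. Manuscript.

Yagouti, R., Degenne, R., and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

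Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.
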